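\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}_{ML}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toDist}{\xrightarrow{\mathrm{d}}}

\begin{document}

\begin{frontmatter}
\title{Central limit theorems for multilevel Monte Carlo methods without tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the distance to normality of the studentized multilevel Monte Carlo (MLMC) estimator under the standard rate assumptions alone. The Kolmogorov distances over the first $n$ scales of tolerance add up to $\cO(1)$ when the variance rate $\beta$ exceeds the cost rate $\gamma$, and to $\cO(\log n)$ when $\beta=\gamma$. For $\beta=\gamma$, the central limit theorem (CLT) therefore holds outside a set of scales of density zero, with no Lindeberg-type hypothesis and no additional samples. The order $\log n$ is optimal. For normalization by the exact variance, we replace the sufficient conditions of Hoel and Krumscheid by a weaker one, which is also necessary in all the settings they treat. When the variances are of exact order $2^{-\beta\ell}$, we characterize this CLT for every admissible rate triplet.
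\end{abstract}
\end{frontmatter}

\section{Introduction}

Multilevel Monte Carlo (MLMC), due to Heinrich~\cite{Heinrich} and Giles~\cite{Giles08}, estimates an expectation by combining many cheap samples of a coarse approximation with few samples of increasingly fine corrections; see~\cite{Giles15} for a survey. Its error bars usually rest on a normal approximation. Hoel and Krumscheid~\cite{HK} justified this approximation whenever the variances of the corrections decay faster than their costs grow. In the other regimes they need a condition on the tails of the corrections. This paper determines what remains true when that condition is dropped, and what the exact condition is for their form of the central limit theorem (CLT).

\subsection{Main result}

Let $X,X_0,X_1,\dots$ be square integrable real random variables. Put $X_{-1}=0$ and $\Delta_\ell X=X_\ell-X_{\ell-1}$. We write $f\asymp g$ when $f/g$ stays between two positive constants. The setting is that of~\cite{HK}.

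\begin{assumption}\label{ass}
For some $c_\alpha,\alpha,\beta,\gamma>0$ with $\min(\beta,\gamma)\le2\alpha$,
\begin{itemize}
\item[(i)] $|\bE[X-X_\ell]|\le c_\alpha2^{-\alpha\ell}$ for all $\ell\in\bN_0$,
\item[(ii)] $V_\ell:=\Var(\Delta_\ell X)=\cO(2^{-\beta\ell})$ and $V_0>0$,
\item[(iii)] one sample of $\Delta_\ell X$ has cost $C_\ell\asymp2^{\gamma\ell}$.
\end{itemize}
\end{assumption}

\begin{definition}[Variance minimizing MLMC estimator]
Set $p_\ell=\sqrt{V_\ell/C_\ell}$ and $S_k=\sum_{\ell=0}^k\sqrt{V_\ell C_\ell}$. For a tolerance $\epsilon>0$, let
\[
L=L(\epsilon)=\max\Big(\Big\lceil\frac{\log_2(c_\alpha/\epsilon)}{\alpha}\Big\rceil,1\Big),\qquad
M_\ell=\max\big(\lceil\epsilon^{-2}S_Lp_\ell\rceil,1\big).
\]
With mutually independent copies $\Delta_\ell X^i$ of the $\Delta_\ell X$, define
\[
\overline\Delta_\ell=\frac1{M_\ell}\sum_{i=1}^{M_\ell}\Delta_\ell X^i,\qquad
\cA=\sum_{\ell=0}^L\overline\Delta_\ell,\qquad
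\cE=\cA-\bE X_L .
\]
The variance of $\cA$ and its sample version are
\[
\sigma^2=\sum_{\ell=0}^L\frac{V_\ell}{M_\ell}\le\epsilon^2,\qquad
\hat\sigma^2=\sum_{\ell=0}^L\frac1{M_\ell^2}\sum_{i=1}^{M_\ell}\big(\Delta_\ell X^i-\overline\Delta_\ell\big)^2 .
\]
We call $\cE/\sigma$ the \emph{normalized} and $\cE/\hat\sigma$ the \emph{studentized} estimator. A ratio with zero denominator is read as $0$.
\end{definition}

Let $D_\ell=\Delta_\ell X-\bE\Delta_\ell X$ and
\[
Z_\ell=\frac{D_\ell}{\sqrt{V_\ell}},\qquad
\lambda_\ell(y)=\bE\big[Z_\ell^2\mathbf 1_{\{Z_\ell^2>y\}}\big],\qquad
B_\ell=2^{(2\alpha-\gamma)\ell}S_\ell^2 .
\]
By~\cite[Theorem~1.1]{HK}, $\cE/\sigma\toDist\cN(0,1)$ as $\epsilon\downarrow0$ if $\{S_k\}$ is bounded, which is the case for $\beta>\gamma$. If $S_k\to\infty$, that theorem assumes\footnote{This is the condition proved sufficient in~\cite[Section~2]{HK}. The introduction of the arXiv version prints $\exp((2\alpha-\gamma)\ell)$ for $2^{(2\alpha-\gamma)\ell}$.}
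\begin{equation}\label{eq:HK}
\lim_{\ell\to\infty}\lambda_\ell(\nu B_\ell)=0\qquad\text{for all }\nu>0,
\end{equation}
and, when $\gamma>\beta$, also $\beta<2\alpha$ and an exponential lower bound on $B_k$.

Our main result uses none of these hypotheses. With $\Phi$ the standard normal distribution function, put
\[
d(Y)=\sup_x|\bP(Y\le x)-\Phi(x)|,\qquad
\delta_k=\sup_{\epsilon:\,L(\epsilon)=k}d(\cE/\hat\sigma).
\]
For $k\ge2$, the supremum is over $\epsilon\in[\epsilon_k,\epsilon_{k-1})$, where $\epsilon_k=c_\alpha2^{-\alpha k}$. We call this interval the $k$-th scale.

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass} hold. There are a constant $K_\alpha$, depending only on $\alpha$, and an index $k_0$, depending only on $\alpha$, $c_\alpha$ and the law of $X_0$, such that
\begin{equation}\label{eq:main}
\sum_{k=k_0+1}^n\delta_k\le K_\alpha\log\frac{2S_n}{S_0}\qquad\text{for all }n>k_0 .
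\end{equation}
In particular:
\begin{itemize}
\item[(i)] If $\{S_k\}$ is bounded, e.g.\ if $\beta>\gamma$, then $\sum_k\delta_k<\infty$, and so $\cE/\hat\sigma\toDist\cN(0,1)$.
\item[(ii)] If $\beta=\gamma$, then $\sum_{k\le n}\delta_k=\cO(\log n)$. For every positive sequence $\varphi_n\uparrow\infty$ there is a set $\mathcal J\subset\bN$ with $|\mathcal J\cap[1,n]|=\cO(\varphi_n\log n)$ such that
\[
\cE/\hat\sigma\toDist\cN(0,1)\qquad\text{as }\epsilon\downarrow0\text{ with }L(\epsilon)\notin\mathcal J .
\]
\item[(iii)] If $\gamma>\beta$, then $\limsup_n n^{-1}\sum_{k\le n}\delta_k\le K_\alpha(\gamma-\beta)$.
\end{itemize}
All of this also holds with $\hat\sigma$ replaced by a suitable deterministic $\sigma_*(\epsilon)\in(0,\sigma]$.
\end{theorem}

The order of~\eqref{eq:main} is attained for every admissible triplet with $\beta\le\gamma$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0<\beta\le\min(\gamma,2\alpha)$. For $j\ge1$, put $n_j=2^j$ if $\beta=\gamma$ and $n_j=j$ if $\beta<\gamma$. There is a sequence $\{X_\ell\}$ satisfying Assumption~\ref{ass}, with $V_\ell=2^{-\beta\ell}$ and $C_\ell=2^{\gamma\ell}$, for which
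\[
\inf_{j\ge1}\delta_{n_j}>0\qquad\text{and}\qquad
\liminf_{j\to\infty}\,\inf_{s>0}d\big(\cE(\epsilon_{n_j})/s\big)>0 .
\]
For this sequence, $\sum_{k\le n}\delta_k\asymp\log S_n$.
\end{theorem}

Thus the exceptional set in (ii) cannot be removed by any choice of deterministic normalization either. For $\gamma>\beta$, every scale may be exceptional.

\begin{remark}
The proof of~\eqref{eq:main} applies to $M_\ell=\lceil\epsilon^{-2}s_Lp_\ell\rceil$ with arbitrary $p_\ell>0$ and nondecreasing $s_k>0$. One then reads $S_n$ as $\sum_{\ell\le n}V_\ell/p_\ell$ and lets $k_0$ depend on $p_0s_0$ as well. For $\beta=\gamma$, statement (ii) therefore covers $M_\ell=\lceil\epsilon^{-2}(L+1)2^{-\gamma\ell}\rceil$, an allocation of the type used in~\cite{Giles08} that requires no knowledge of the $V_\ell$.
\end{remark}

\subsection{Probability of failure}

Since $|\bE X_L-\bE X|\le\epsilon$ and $\bP(\hat\sigma=0)\le2\delta_L$, we have for all $z>0$
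\[
\bP\big(|\cA-\bE X|>\epsilon+z\hat\sigma\big)\le2(1-\Phi(z))+4\delta_L .
\]
Let $\delta_k^*$ be the analogue of $\delta_k$ for $\sigma_*$. As $\sigma_*\le\epsilon$, we also have
\[
\bP\big(|\cA-\bE X|>(1+z)\epsilon\big)\le2(1-\Phi(z))+2\delta^*_L .
\]
For $\beta=\gamma$, the failure probabilities of both customary error bars thus exceed their nominal value by at most $\cO(n^{-1}\log n)$ on average over the first $n$ scales, whatever the tails of the corrections.

\subsection{The normalized estimator}

In general, $\sigma_*$ cannot be replaced by $\sigma$ in Theorem~\ref{thm:main}, because most of the variance may come from values too rare to be sampled (Example~\ref{ex}). The next theorem says when $\sigma$ is the correct normalization. Part (a) contains~\cite[Theorem~1.1]{HK}.

\begin{theorem}[CLT for the normalized estimator]\label{thm:norm}
Let Assumption~\ref{ass} hold, and consider the condition
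\begin{equation}\label{eq:star}
\lim_{k\to\infty}\frac1{S_k}\sum_{\ell=0}^k\sqrt{V_\ell C_\ell}\;\lambda_\ell\big(\nu2^{\gamma(k-\ell)}B_k\big)=0\qquad\text{for all }\nu>0 .
\end{equation}
\begin{itemize}
\item[(a)] Condition~\eqref{eq:star} holds if $\{S_k\}$ is bounded or if~\eqref{eq:HK} holds. It implies that both $\cE/\sigma$ and $\cE/\hat\sigma$ converge in distribution to $\cN(0,1)$ as $\epsilon\downarrow0$.
\item[(b)] If $B_k\to\infty$, then~\eqref{eq:star} is necessary for $\cE/\sigma\toDist\cN(0,1)$.
\item[(c)] Suppose that $V_\ell\asymp2^{-\beta\ell}$ and $\beta\le\gamma$. Then $\cE/\sigma\toDist\cN(0,1)$ if and only if
\[
\begin{cases}
\displaystyle\frac1k\sum_{\ell=0}^k\lambda_\ell\big(2^{(2\alpha-\gamma+\theta)\ell}\big)\to0\ \text{ for all }\theta>0,&\text{when }\beta=\gamma,\\[3mm]
\lambda_\ell\big(\nu2^{(2\alpha-\beta)\ell}\big)\to0\ \text{ for all }\nu>0,&\text{when }\beta<\min(\gamma,2\alpha),\\[1mm]
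Z_\ell\toDist\cN(0,1),&\text{when }\beta=2\alpha<\gamma .
\end{cases}
\]
\end{itemize}
\end{theorem}

Every setting of~\cite[Theorem~1.1]{HK} with $S_k\to\infty$ has $B_k\to\infty$, so~\eqref{eq:star} is the exact condition throughout the range of that theorem. For $\beta=\gamma$ and $V_\ell\asymp2^{-\beta\ell}$, part (c) shows that the threshold in~\eqref{eq:HK} may be enlarged by any subexponential factor, and that convergence in the mean over the levels is enough.

\subsection{Literature review}

Before~\cite{HK}, CLTs for MLMC were obtained from uniform integrability of $\{Z_\ell^2\}$ or from higher moments~\cite{BK,Collier,DL,GLP}. Ben Alaya and Kebaier~\cite{BK} also give a Berry--Esseen bound for the Euler scheme, based on third moments. Later work such as~\cite{BKN,GGW,LHG} treats particular discretizations. Zheng, Blanchet and Glynn~\cite{ZBG} and Zheng and Glynn~\cite{ZG} prove CLTs and construct confidence intervals for randomized unbiased estimators. The mass-shifted estimator of~\cite{HK} satisfies the CLT at all scales without a tail condition, but it uses different sample sizes, and its cost exceeds that of $\cA$ by an unbounded factor when $\beta=\gamma$ and $S_k\to\infty$. We know of no earlier normal approximation for $\cA$ itself in that case under Assumption~\ref{ass} alone.

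Theorem~\ref{thm:norm}(a)--(b) follows the Lindeberg--Feller approach of~\cite{HK}. Under the extra assumptions made there, a weighted condition close to~\eqref{eq:star} is shown to be equivalent to the CLT together with negligibility of the summands. The Gaussian obstruction for $\beta=2\alpha<\gamma$ is pointed out in a remark of the same paper.

Theorem~\ref{thm:main} has a single-level ancestor. For i.i.d.\ sums with finite variance, normalized by truncated variances, the Kolmogorov distances $d_n$ satisfy $\sum_n d_n/n<\infty$; see Friedman, Katz and Koopmans~\cite{FKK}, Heyde~\cite{Heyde} and Egorov~\cite{Egorov}. Our Lemma~\ref{lem:BE} is a stratified version of the Berry--Esseen bounds for Student's statistic in~\cite{BBG,Shao}. Its proof uses the linearization and concentration method of~\cite{CS07,Shao}. The scale $b$ in~\eqref{eq:b} is a smoothed multilevel analogue of Klass's $K$-function~\cite{Klass}. The main new step is Lemma~\ref{lem:G}, which bounds the whole Berry--Esseen error by the logarithmic derivative of a monotone function that never exceeds $S_k$.

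The following example lies outside the scope of~\eqref{eq:HK}.

\begin{example}\label{ex}
Let $\alpha=\beta=\gamma=1$, $V_\ell=2^{-\ell}$ and $C_\ell=2^\ell$. Let $X_\ell=\sum_{i\le\ell}\sqrt{V_i}Z_i$ with limit $X$, where the $Z_\ell$ are independent and symmetric, and $Z_\ell^2$ equals $1/q_\ell$ with probability $q_\ell$ and $0$ otherwise. Then $\lambda_\ell(y)=\mathbf 1_{\{y<1/q_\ell\}}$ and $B_\ell=2^\ell(\ell+1)^2$.

If $q_\ell=2^{-\ell-\sqrt\ell}$, then $\lambda_\ell(\nu B_\ell)=1$ for all large $\ell$. Nevertheless $\cE/\sigma\toDist\cN(0,1)$ by Theorem~\ref{thm:norm}(c).

If $q_\ell=2^{-\ell^2}$, then $\cE/\sigma\to0$ in probability. Indeed, the levels $\ell\le2\sqrt L$ carry a fraction $\cO(L^{-1/2})$ of the variance, and each of the $\cO(L4^L)$ other samples is nonzero with probability at most $16^{-L}$. Theorem~\ref{thm:main}(ii) still applies.
\end{example}

\section{Theory}

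We first bound $d(\cE/\hat\sigma)$ at one tolerance by moments truncated at a free scale $b$. We then choose $b$ so that these bounds telescope. Until the end of the proof of Theorem~\ref{thm:main}, $f\lesssim g$ means $f\le Kg$ with an absolute constant $K$.

We use two known inequalities. The first is Bikelis's non-uniform Berry--Esseen bound, see~\cite{CS01}. The second is~\cite[Theorem~2.1]{CS07}.

\begin{theorem}\label{thm:tools}
Let $\eta_1,\dots,\eta_N$ be independent, let $g_j$ be a centered function of $\eta_j$, and suppose that $W=\sum_jg_j$ has variance one.
\begin{itemize}
\item[(a)] For all $z$, $|\bP(W\le z)-\Phi(z)|\lesssim(1+|z|)^{-3}\sum_j\bE|g_j|^3$.
\item[(b)] Let $\Lambda$ be a function of $(\eta_i)_i$, and let $\Lambda_j$ be a function of $(\eta_i)_{i\ne j}$. If $\tau>0$ satisfies $\sum_j\bE[|g_j|\min(\tau,|g_j|)]\ge1/2$, then for all $z$,
\[
|\bP(W+\Lambda\le z)-\bP(W\le z)|\le4\tau+\bE|W\Lambda|+\sum_j\bE|g_j(\Lambda-\Lambda_j)| .
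\]
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:BE}
Let $L\in\bN_0$, $M_0,\dots,M_L\in\bN$ and $b>0$ be arbitrary. Put $\zeta_\ell=D_\ell/(M_\ell b)$ and
\[
\kappa=\sum_{\ell=0}^LM_\ell\,\bE\min(|\zeta_\ell|,|\zeta_\ell|^3),\qquad
r=\sum_{\ell=0}^L\bE\min(\zeta_\ell^2,1),
\]
and let $s^2=\sum_{\ell=0}^LM_\ell\,\bE\min(\zeta_\ell^2,1)$. If
\begin{equation}\label{eq:hyp}
\sum_{\ell=0}^LM_\ell\,\bE\min(|\zeta_\ell|,\zeta_\ell^2)\ge2,
\end{equation}
then $0<bs\le\sigma$ and $d(\cE/\hat\sigma)+d(\cE/(bs))\lesssim\kappa+r$.
\end{lemma}

\begin{proof}
The bounds on $bs$ are immediate, and $\kappa>0$. Put $\rho=\kappa+r$. We may assume $\rho\le1/100$. By~\eqref{eq:hyp}, $s^2\ge2-\kappa\ge1$.

\emph{Step 1: truncation.} Index the samples by $j=(\ell,i)$, let $\zeta_j$ be the corresponding copy of $\zeta_\ell$, and set $\eta_j=s^{-1}\max(-1,\min(\zeta_j,1))$. Since $s\ge1$ and $\bE\zeta_j=0$, we have $|\eta_j|\le1$ and
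\[
\sum_j\bE\eta_j^2=1,\qquad\sum_j\bE|\eta_j|^3\le\kappa,\qquad\sum_j|\bE\eta_j|\le\kappa,\qquad\sum_{j=(\ell,i)}\frac{\bE\eta_j^2}{M_\ell}\le r .
\]
With $u_j=\eta_j^2-\bE\eta_j^2$, define
\[
H_\ell=\sum_i\eta_{(\ell,i)},\qquad H=\sum_\ell H_\ell,\qquad U=\sum_ju_j,\qquad R=\sum_\ell\frac{H_\ell^2}{M_\ell},
\]
and $\Gamma=\min(1,U^2+R)$. Then $\bE U^2\le\kappa$ and $\bE R\le\rho$.

Outside an event of probability at most $\kappa$, all $|\zeta_j|\le1$, and then $\cE/(bs)=H$. Moreover $|\bE H|\le\kappa$ and $|\Var H-1|\le\kappa$. So Theorem~\ref{thm:tools}(a) gives $d(\cE/(bs))\lesssim\kappa$.

Let $\cG$ be the event that all $|\zeta_j|\le1$, $|U|\le1/4$ and $R\le1/4$. By Markov's inequality, $\bP(\cG^c)\le21\rho$. On $\cG$ we have $T:=\cE/\hat\sigma=H/\sqrt{1+U-R}$. The inequalities $1+y/2-y^2/2\le\sqrt{1+y}\le1+y/2$ show that, on $\cG$,
\begin{equation}\label{eq:sqrt}
\max(1/2,\,1+U/2-\Gamma)\le\sqrt{1+U-R}\le1+U/2 .
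\end{equation}

The hypotheses are invariant under $\zeta_\ell\mapsto-\zeta_\ell$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
|\bP(T>x)-(1-\Phi(x))|\lesssim\rho\qquad\text{for }x\ge0 .
\end{equation}
Since $\bE H^2\le2$, we have $\bP(T>x)\le21\rho+\bP(H>x/2)\lesssim\rho+(1+x)^{-2}$. This proves~\eqref{eq:goal} unless
\begin{equation}\label{eq:small}
(1+x)^2\rho\le1/100,
\end{equation}
which we now assume. Put
\[
Y=H-xU/2,\qquad\Lambda=xe^{-x/2}e^H\,\Gamma .
\]
On $\cG$, by~\eqref{eq:sqrt}, $Y>x$ implies $T>x$. Conversely, $T>x$ implies both $Y+x\Gamma>x$ and $H>x/2$, hence $Y+\Lambda>x$. Therefore
\begin{equation}\label{eq:sandwich}
\bP(Y>x)-21\rho\le\bP(T>x)\le\bP(Y+\Lambda>x)+21\rho .
\end{equation}

\emph{Step 2: the linear statistic $Y$.} Write $Y=\mu+\sum_jy_j$, where $\mu=\bE H$ and $y_j=\eta_j-\bE\eta_j-xu_j/2$. With $a_j=|\eta_j|+\bE|\eta_j|$ we have $|y_j|\le(1+x)a_j$, so $\sum_j\bE|y_j|^3\le8(1+x)^3\kappa$. The variance $v^2$ of $Y$ satisfies
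\[
|v^2-1|\le\sum_j(\bE\eta_j)^2+x\sum_j|\bE\eta_ju_j|+\frac{x^2}4\bE U^2\le(1+x)^2\kappa\le\frac1{100}.
\]
Let $g_j=y_j/v$ and $z=(x-\mu)/v$. Then $1+x\lesssim1+|z|$ and
\[
|\Phi(z)-\Phi(x)|\lesssim|\mu|+xe^{-x^2/8}|v-1|\lesssim\kappa .
\]
Theorem~\ref{thm:tools}(a) now yields
\begin{equation}\label{eq:linear}
|\bP(Y>x)-(1-\Phi(x))|\lesssim\kappa .
\end{equation}

We next check that $\tau=\kappa$ is admissible in Theorem~\ref{thm:tools}(b). The function $h(y)=|y|\min(\kappa,|y|)$ satisfies $h(y)\ge y^2-|y|^3/(4\kappa)$ and $|h(y)-h(\tilde y)|\le|y^2-\tilde y^2|$. The first inequality gives $\sum_j\bE h(\eta_j)\ge3/4$. By the second, the Cauchy--Schwarz inequality and~\eqref{eq:small},
\begin{align*}
\sum_j\bE|h(g_j)-h(\eta_j)|&\le2\Big(\sum_j\bE(g_j-\eta_j)^2\Big)^{1/2}\\
&\le2\big(|v-1|+\kappa+x\sqrt\kappa/2\big)\le1/4 .
\end{align*}
Hence, for any $\Lambda_j$ not depending on $\eta_j$,
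\begin{equation}\label{eq:conc}
\bP(Y+\Lambda>x)-\bP(Y>x)\lesssim\kappa+\bE|(Y-\mu)\Lambda|+\sum_j\bE|y_j(\Lambda-\Lambda_j)| .
\end{equation}

\emph{Step 3: weighted moments.} Let $\theta\in[0,2]$, and let $f_j$ be bounded centered functions of $\eta_j$. We claim that
\begin{equation}\label{eq:tilt}
\bE e^{\theta H}\lesssim1,\qquad\bE\Big[e^{\theta H}\Big(\sum_jf_j\Big)^2\Big]\lesssim\sum_j\bE f_j^2 .
\end{equation}
The first bound follows from $\bE e^{\theta\eta_j}-1\lesssim|\bE\eta_j|+\bE\eta_j^2$. For the second, let $\bE'$ denote expectation under the density $e^{\theta H}/\bE e^{\theta H}$. The $\eta_j$ remain independent, $\bE'f_j^2\le e^4\bE f_j^2$, and
\[
|\bE'f_j|=\frac{|\bE[f_j(e^{\theta\eta_j}-1)]|}{\bE e^{\theta\eta_j}}\lesssim(\bE f_j^2)^{1/2}(\bE\eta_j^2)^{1/2}.
\]
Thus $\bE'(\sum_jf_j)^2\le\sum_j\bE'f_j^2+(\sum_j\bE'f_j)^2\lesssim\sum_j\bE f_j^2$, as claimed. Applying~\eqref{eq:tilt} to $U$ and to each $H_\ell-\bE H_\ell$ gives
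\begin{equation}\label{eq:weighted}
\bE[e^{\theta H}(U^2+R)]\lesssim\bE U^2+\bE R\lesssim\rho .
\end{equation}

\emph{Step 4: the remainder.} We have $(1+|H|)e^H\le1+e^{2H}$ and $|U|\Gamma\le U^2+\Gamma$. By~\eqref{eq:weighted},
\[
\bE|(Y-\mu)\Lambda|\le xe^{-x/2}\,\bE\big[(1+|H|+x|U|)e^H\Gamma\big]\lesssim x(1+x)e^{-x/2}\rho\lesssim\rho .
\]
For $j=(\ell,i)$, let a superscript $(j)$ indicate that $\eta_j$ and $u_j$ are omitted from all sums, and take $\Lambda_j=xe^{-x/2}e^{H^{(j)}}\Gamma^{(j)}$. Since $|\eta_j|,|u_j|\le1$,
\[
|\Lambda-\Lambda_j|\lesssim xe^{-x/2}e^{H^{(j)}}\Big(|\eta_j|\Gamma^{(j)}+|u_j|\big(1+|U^{(j)}|\big)+\frac{|\eta_j|}{M_\ell}\big(1+|H_\ell^{(j)}|\big)\Big).
\]
From $H^{(j)}\le H+1$ and~\eqref{eq:tilt} with $f_j=0$, we obtain as above
\[
\bE\big[e^{H^{(j)}}\Gamma^{(j)}\big]\lesssim\rho,\qquad
\bE\big[e^{H^{(j)}}\big(1+|U^{(j)}|+|H_\ell^{(j)}|\big)\big]\lesssim1 .
\]
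These variables are independent of $\eta_j$. Also $\bE[a_j|\eta_j|]\le2\bE\eta_j^2$ and $\bE[a_j|u_j|]\le4\bE|\eta_j|^3$. Consequently,
\[
\sum_j\bE|y_j(\Lambda-\Lambda_j)|\lesssim x(1+x)e^{-x/2}\sum_{j=(\ell,i)}\Big(\rho\,\bE\eta_j^2+\bE|\eta_j|^3+\frac{\bE\eta_j^2}{M_\ell}\Big)\lesssim\rho .
\]
Now~\eqref{eq:sandwich}, \eqref{eq:linear} and~\eqref{eq:conc} imply~\eqref{eq:goal}.
\end{proof}

To choose $b$, we treat the number of levels $k$ and the factor $t=\epsilon^{-2}S_L$ as separate parameters. For $k\in\bN_0$ and $t>0$, put $m_\ell=1+tp_\ell$ and define $b=b_k(t)>0$ by
\begin{equation}\label{eq:b}
\sum_{\ell=0}^k\bE\frac{D_\ell^2}{N_\ell}=2,\qquad\text{where }N_\ell=m_\ell b^2+|D_\ell|b .
\end{equation}
Since $V_0>0$, the sum decreases continuously and strictly from $\infty$ to $0$ as a function of $b$. So $b_k(t)$ is well defined. Set
\[
G_k(t)=t\,b_k(t)^2,\qquad\Psi_k(t)=\sum_{\ell=0}^k\bE\frac{D_\ell^2(b^2+|D_\ell|b)}{N_\ell^2}.
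\]

\begin{lemma}\label{lem:G}
The following hold for all $k\in\bN_0$ and $t>0$.
\begin{itemize}
\item[(a)] $G_k(t)$ is nondecreasing in $k$ and in $t$, and $G_k(t)\le S_k/2$.
\item[(b)] $G_k$ is continuously differentiable, and $\Psi_k(t)\le4tG_k'(t)/G_k(t)$.
\item[(c)] If $t\le t'\le at$, then $a^{-3}\le\Psi_k(t')/\Psi_k(t)\le a^3$.
\item[(d)] For $L=k$, $M_\ell=\max(\lceil tp_\ell\rceil,1)$ and $b=b_k(t)$, condition~\eqref{eq:hyp} holds and $\kappa+r\le16\Psi_k(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The substitution $g=tb^2$ shows that $G_k(t)$ is the unique root $g$ of $F_k(t,g)=2$, where
\begin{equation}\label{eq:F}
F_k(t,g)=\sum_{\ell=0}^k\bE\frac{D_\ell^2}{p_\ell g+g/t+|D_\ell|\sqrt{g/t}} .
\end{equation}
This function is nondecreasing in $k$ and $t$ and strictly decreasing in $g$. Moreover $F_k(t,g)\le\sum_{\ell\le k}V_\ell/(p_\ell g)=S_k/g$. Both assertions follow.

(b) The denominator in~\eqref{eq:F} is $N_\ell$, and as a function of $(t,g)$ it satisfies
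\[
-t\,\partial_tN_\ell=b^2+|D_\ell|b/2\le N_\ell,\qquad N_\ell/2\le g\,\partial_gN_\ell\le N_\ell .
\]
Since $D_\ell^2/N_\ell\le D_\ell^2t/g$, dominated convergence shows that $F_k$ is $C^1$. At the root, $t\,\partial_tF_k\ge\Psi_k/2$ and $1\le-g\,\partial_gF_k\le2$. The implicit function theorem gives
\[
\frac{tG_k'(t)}{G_k(t)}=\frac{t\,\partial_tF_k}{-g\,\partial_gF_k}\ge\frac{\Psi_k(t)}4 .
\]

(c) By~\eqref{eq:b}, $b_k$ is nonincreasing. Together with (a), this gives $b_k(t)/\sqrt a\le b_k(t')\le b_k(t)$. Passing from $t$ to $t'$ therefore multiplies $N_\ell$ by a factor in $[1/a,a]$, and $b^2+|D_\ell|b$ by a factor in $[1/a,1]$.

(d) Since $M_\ell\le m_\ell\le2M_\ell$,
\[
M_\ell b^2(1+|\zeta_\ell|)\le N_\ell\le2M_\ell b^2(1+|\zeta_\ell|).
\]
The lower bound gives $D_\ell^2/N_\ell\le M_\ell\min(|\zeta_\ell|,\zeta_\ell^2)$, and hence~\eqref{eq:hyp}. The upper bound gives
\[
\frac{D_\ell^2(b^2+|D_\ell|b)}{N_\ell^2}\ge\frac{\zeta_\ell^2+M_\ell|\zeta_\ell|^3}{4(1+|\zeta_\ell|)^2}
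\ge\frac{\min(\zeta_\ell^2,1)+M_\ell\min(|\zeta_\ell|,|\zeta_\ell|^3)}{16}.
\]
Take expectations and sum over $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=4^\alpha$ and $t_k=\epsilon_k^{-2}S_k$, so that $t_k/a\ge t_{k-1}$. Let $k\ge2$ and $L(\epsilon)=k$. Then $t=\epsilon^{-2}S_k$ lies in $(t_k/a,t_k]$. Apply Lemma~\ref{lem:BE} with $b=b_k(t)$, and define $\sigma_*=bs$. Parts (d), (c), (b) and (a) of Lemma~\ref{lem:G} give, in this order,
\begin{align*}
d(\cE/\hat\sigma)+d(\cE/\sigma_*)&\lesssim\Psi_k(t)\le\frac{a^3}{\log a}\int_{t_k/a}^{t_k}\Psi_k(u)\frac{du}u\\
&\le\frac{4a^3}{\log a}\log\frac{G_k(t_k)}{G_k(t_k/a)}\le\frac{4a^3}{\log a}\log\frac{G_k(t_k)}{G_{k-1}(t_{k-1})}.
\end{align*}
The right-hand side telescopes in $k$, and $G_n(t_n)\le S_n/2$. To bound the initial term, keep only level $0$ in~\eqref{eq:F} and use $t_k\ge\epsilon_k^{-2}S_0$:
\[
F_k(t_k,S_0/4)\ge\bE\frac{4D_0^2}{V_0+\epsilon_k^2+2\epsilon_k|D_0|}\longrightarrow4\qquad\text{as }k\to\infty .
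\]
Let $k_0\ge1$ be the first index at which this expectation is at least $2$. Then $G_{k_0}(t_{k_0})\ge S_0/4$, and~\eqref{eq:main} follows for both $\hat\sigma$ and $\sigma_*$.

The bounds in (i)--(iii) follow because $S_n$ is $\cO(1)$, $\cO(n)$ and $\cO(2^{(\gamma-\beta)n/2})$, respectively. In (ii), take $\mathcal J=\{k:\delta_k>1/\varphi_k\}$. Then $\delta_k\to0$ outside $\mathcal J$, and $|\mathcal J\cap[1,n]|\le\varphi_n\sum_{k\le n}\delta_k$.
\end{proof}

\subsection{Sharpness of the bound}

We group the levels into blocks, each carrying a fixed share of the variance. The rare values in a block are tuned so that their contributions are of size $\epsilon$ at one common tolerance.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $n_0=0$. For the given $V_\ell$ and $C_\ell$, there is $q\in(0,1)$ with $S_{n_j}-S_{n_{j-1}}\ge qS_{n_j}$ for all $j\ge1$. Set $c_\alpha=c:=\frac14(q^2/10240)^2$. Since $\beta\le2\alpha$,
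\begin{equation}\label{eq:low}
p_\ell S_k\ge V_\ell\ge c^{-2}\epsilon_k^2\qquad\text{for }\ell\le k .
\end{equation}
For $n_{j-1}<\ell\le n_j$, let $h_\ell=p_\ell S_{n_j}/\epsilon_{n_j}$. By~\eqref{eq:low}, $h_\ell^2\ge V_\ell$, so there is a symmetric variable $D_\ell$ with values in $\{0,\pm h_\ell\}$ and variance $V_\ell$. Let $D_0=\pm1$ be symmetric, and take all $D_\ell$ independent. Then $X=\sum_iD_i$ and $X_\ell=\sum_{i\le\ell}D_i+c2^{-\alpha\ell}$ satisfy Assumption~\ref{ass}.

Fix $\epsilon=\epsilon_{n_j}$, so that $L=n_j$, and let $t=\epsilon^{-2}S_L$. By~\eqref{eq:low}, $c^{-2}\le tp_\ell\le M_\ell\le2tp_\ell$. The summands $\xi_\ell^i=D_\ell^i/(\epsilon M_\ell)$ of $\cE/\epsilon$ thus satisfy $|\xi_\ell^i|\le1$. For $\ell>n_{j-1}$, they are either zero or at least $1/2$ in modulus. Writing $\Sigma_m=\sum_{\ell,i}(\xi_\ell^i)^m$, we obtain
\[
\frac12\le\bE\Sigma_2\le1,\qquad\bE\Sigma_4\ge\frac14\sum_{\ell=n_{j-1}+1}^{n_j}\frac{V_\ell}{\epsilon^2M_\ell}\ge\frac q8 .
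\]
Moreover $0<\Sigma_4\le\Sigma_2$ and $\bE[\Sigma_2^3]\le\bE\Sigma_2+3(\bE\Sigma_2)^2+(\bE\Sigma_2)^3\le5$. By the Cauchy--Schwarz inequality,
\[
\bE[\Sigma_4/\Sigma_2^2]\ge(\bE\Sigma_4)^2/\bE[\Sigma_4\Sigma_2^2]\ge q^2/320 .
\]

Let $\widetilde T=\Sigma_1/\sqrt{\Sigma_2}$. Given the moduli $|\xi_\ell^i|$, this is a Rademacher sum of variance one. Hence $\bE\widetilde T^4=3-2\bE[\Sigma_4/\Sigma_2^2]$, and $\bP(|\widetilde T|>x)\le2e^{-x^2/2}$ by Hoeffding's inequality. The normal law obeys the same tail bound, so
\[
\frac{q^2}{160}\le3-\bE\widetilde T^4\le\int_0^\infty8x^3\min\big(d(\widetilde T),e^{-x^2/2}\big)\,dx\le64\sqrt{d(\widetilde T)} .
\]
That is, $d(\widetilde T)\ge4c$.

Put $Q=\Sigma_2^{-1}\sum_\ell M_\ell^{-1}(\sum_i\xi_\ell^i)^2$. Conditioning on the moduli again gives $\bE Q\le\max_\ell M_\ell^{-1}\le c^2$, so $\bP(Q>c)\le c$. On $\{Q\le c\}$ we have $\widetilde T=\sqrt{1-Q}\;\cE/\hat\sigma$. Therefore
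\[
d(\widetilde T)\le d(\cE/\hat\sigma)+c+\sup_x\big|\Phi(x/\sqrt{1-c})-\Phi(x)\big|\le d(\cE/\hat\sigma)+2c,
\]
and $\delta_{n_j}\ge2c$. The number of $n_j\le n$ is of order $\log S_n$, which with~\eqref{eq:main} gives the order of $\sum_{k\le n}\delta_k$.

Finally, $\Sigma_1=\cE/\epsilon$ satisfies $\bE e^{\pm\Sigma_1}\le e$, and its fourth cumulant is
\[
\bE\Sigma_4-3\sum_{\ell,i}\big(\bE(\xi_\ell^i)^2\big)^2\ge q/8-3c^2\ge q/16 .
\]
Its laws are thus tight, and every limit as $j\to\infty$ is nondegenerate and not normal. By the convergence of types theorem, no deterministic rescaling of $\Sigma_1$ tends to $\cN(0,1)$ along a subsequence.
\end{proof}

\subsection{CLT for the normalized estimator}

Implied constants may now depend on the sequence $\{X_\ell\}$ and on the costs.

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $k=L(\epsilon)\ge2$, $t=\epsilon^{-2}S_k$ and
\[
\omega_\ell=\frac{\sqrt{V_\ell C_\ell}}{S_k},\qquad y_\ell=\frac{S_k^2}{\epsilon^2C_\ell}\asymp2^{\gamma(k-\ell)}B_k .
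\]
Then $\sum_{\ell\le k}\omega_\ell=1$, $tp_\ell=\omega_\ell y_\ell$ and $V_\ell/\epsilon^2=\omega_\ell tp_\ell$. Condition~\eqref{eq:star} says that $\sum_\ell\omega_\ell\lambda_\ell(\nu y_\ell)\to0$ as $\epsilon\downarrow0$ for every $\nu>0$. Lindeberg's condition for $\cE/\sigma$ reads
\begin{equation}\label{eq:Lind}
\sum_{\ell=0}^k\frac{V_\ell}{\sigma^2M_\ell}\,\lambda_\ell\Big(\nu\frac{\sigma^2M_\ell^2}{V_\ell}\Big)\to0\qquad\text{for all }\nu>0 .
\end{equation}

We first compare $\sigma$ with $\epsilon$. We have $0\le M_\ell-tp_\ell\le1$ and $\omega_\ell/M_\ell\le\min(\omega_\ell,1/y_\ell)$. As the $y_\ell$ are comparable to a geometric sequence, for every $A>0$
\begin{equation}\label{eq:var}
0\le1-\frac{\sigma^2}{\epsilon^2}\le\sum_\ell\frac{\omega_\ell}{M_\ell}\le\sum_{\ell:\,y_\ell\le A}\omega_\ell+\cO(1/A).
\end{equation}
If $B_k\to\infty$, the last sum is eventually empty. In any case it is at most $2\sum_\ell\omega_\ell\lambda_\ell(y_\ell/(2A))$, because $\lambda_\ell(1/2)\ge1/2$ when $V_\ell>0$. So if either $B_k\to\infty$ or~\eqref{eq:star} holds, then $\sum_\ell\omega_\ell/M_\ell\to0$ and $\sigma/\epsilon\to1$.

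(a) The number $2^{\gamma(k-\ell)}B_k$ is at least $B_\ell$, and it tends to infinity with $k$ for fixed $\ell$. If $\{S_k\}$ is bounded, \eqref{eq:star} follows by dominated convergence. If $S_k\to\infty$, it follows from~\eqref{eq:HK} by Toeplitz's lemma.

Assume~\eqref{eq:star}. For $V_\ell>0$ we have $V_\ell/(\epsilon^2M_\ell)\le\omega_\ell$ and $\epsilon^2M_\ell^2/V_\ell\ge y_\ell$. Hence~\eqref{eq:Lind} holds, and $\cE/\sigma\toDist\cN(0,1)$. Now take $b=\sigma/2$ in Lemma~\ref{lem:BE}. By~\eqref{eq:Lind}, the left-hand side of~\eqref{eq:hyp} tends to $4$, and $\kappa\to0$. Also $r\le4(\epsilon/\sigma)^2\sum_\ell\omega_\ell/M_\ell\to0$. Thus $\cE/\hat\sigma\toDist\cN(0,1)$.

(b) Each summand of $\cE/\sigma$ has variance at most $\epsilon^2/(\sigma^2y_\ell)=\cO(1/B_k)$. By Feller's converse theorem, the CLT implies~\eqref{eq:Lind}. If $tp_\ell\ge1$, then $M_\ell\le2tp_\ell$, and the $\ell$-th term of~\eqref{eq:Lind} is at least $\frac12\omega_\ell\lambda_\ell(4\nu y_\ell)$. The other levels have $\omega_\ell<1/y_\ell$, so their total weight is $\cO(1/B_k)$. This proves~\eqref{eq:star}.

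(c) In the first two cases $B_k\to\infty$, so the CLT is equivalent to~\eqref{eq:star}.

\emph{Case $\beta=\gamma$.} Here $\omega_\ell\asymp1/k$, and~\eqref{eq:star} is equivalent to
\[
I_k(\nu):=\frac1k\sum_{\ell\le k}\lambda_\ell\big(\nu k^22^{2\alpha k-\gamma\ell}\big)\to0\qquad\text{for all }\nu>0 .
\]
Let $J_k(\theta)$ be the average in the statement. Suppose $I_k(1)\to0$. Given $\theta>0$, choose $q\in(0,1)$ with $(2\alpha+\theta)q>2\alpha$. For large $k$ and $\ell>qk$ we have $2^{(2\alpha+\theta)\ell}\ge k^22^{2\alpha k}$, whence
\[
J_k(\theta)\le qJ_{\lfloor qk\rfloor}(\theta)+I_k(1).
\]
Since $J_k(\theta)$ is bounded, its upper limit is $0$. Conversely, suppose $J_k(\theta)\to0$ for all $\theta>0$. Given $q\in(0,1)$, choose $\theta>0$ with $(2\alpha+\theta)q\le2\alpha$. Splitting the sum at $qk$ gives $I_k(\nu)\le J_k(\theta)+1-q+1/k$ once $\nu k^2\ge1$. Let $k\to\infty$ and then $q\uparrow1$.

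\emph{Case $\beta<\min(\gamma,2\alpha)$.} Here $B_\ell\asymp2^{(2\alpha-\beta)\ell}$, so the stated condition is~\eqref{eq:HK}, which is sufficient by (a). It is necessary because $\omega_k\asymp1$, so that it follows from the term $\ell=k$ of~\eqref{eq:star}.

\emph{Case $\beta=2\alpha<\gamma$.} Here $M_\ell\asymp tp_\ell\asymp2^{(\beta+\gamma)(k-\ell)/2}$. Hence $\sigma\asymp\epsilon$ and
\[
\frac{V_\ell}{\sigma^2M_\ell}\asymp\omega_\ell\asymp2^{-(\gamma-\beta)(k-\ell)/2}.
\]
Suppose $Z_\ell\toDist\cN(0,1)$. Since $\bE Z_\ell^2=1$, the quantile coupling provides standard normal variables $\chi_\ell$ with $e_\ell=\bE(Z_\ell-\chi_\ell)^2\to0$. Replace each sample of $Z_\ell$ in $\cE/\sigma$ by its partner in an independent copy of this coupling. The result is exactly standard normal, and its squared $L^2$ distance from $\cE/\sigma$ is $\cO(\sum_\ell\omega_\ell e_\ell)\to0$.

Conversely, assume the CLT and take $\epsilon=\epsilon_k$. Isolating one sample of level $k$, write $\cE/\sigma=a_kZ_k+Y_k$, where $Y_k$ is independent of $Z_k$, $a_k=\sqrt{V_k}/(\sigma M_k)\asymp1$ and $\bE Y_k^2=1-a_k^2$. Every subsequence has a further subsequence along which $a_k\to a>0$ and $(Z_k,Y_k)\toDist(Z,Y)$. The limits $Z$ and $Y$ are independent and centered, with $\bE Z^2\le1$ and $\bE Y^2\le1-a^2$. As $aZ+Y$ is standard normal, we must have $\bE Z^2=1$, and $Z$ is normal by Cram\'er's decomposition theorem. Hence $Z_k\toDist\cN(0,1)$.
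\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} M.~Ben Alaya, A.~Kebaier. Central limit theorem for the multilevel Monte Carlo Euler method. \emph{Ann. Appl. Probab.} 25 (2015) 211--234.

\bibitem{BKN} M.~Ben Alaya, A.~Kebaier, T.~B.~T.~Ngo. Central limit theorem for the $\sigma$-antithetic multilevel Monte Carlo method. arXiv:2002.08834, 2020.

\bibitem{BBG} V.~Bentkus, M.~Bloznelis, F.~G\"otze. A Berry--Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{J. Theoret. Probab.} 9 (1996) 765--796.

\bibitem{CS01} L.~H.~Y.~Chen, Q.-M.~Shao. A non-uniform Berry--Esseen bound via Stein's method. \emph{Probab. Theory Related Fields} 120 (2001) 236--254.

\bibitem{CS07} L.~H.~Y.~Chen, Q.-M.~Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13 (2007) 581--599.

\bibitem{Collier} N.~Collier, A.-L.~Haji-Ali, F.~Nobile, E.~von Schwerin, R.~Tempone. A continuation multilevel Monte Carlo algorithm. \emph{BIT} 55 (2015) 399--432.

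\bibitem{DL} S.~Dereich, S.~Li. Multilevel Monte Carlo for L\'evy-driven SDEs: central limit theorems for adaptive Euler schemes. \emph{Ann. Appl. Probab.} 26 (2016) 136--185.

\bibitem{Egorov} V.~A.~Egorov. On the rate of convergence to the normal law equivalent to the existence of the second moment. \emph{Teor. Veroyatnost. i Primenen.} 18 (1973) 180--185.

\bibitem{FKK} N.~Friedman, M.~Katz, L.~H.~Koopmans. Convergence rates for the central limit theorem. \emph{Proc. Natl. Acad. Sci. USA} 56 (1966) 1062--1065.

\bibitem{Giles08} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008) 607--617.

\bibitem{Giles15} M.~B.~Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.} 24 (2015) 259--328.

\bibitem{GLP} D.~Giorgi, V.~Lemaire, G.~Pag\`es. Limit theorems for weighted and regular multilevel estimators. \emph{Monte Carlo Methods Appl.} 23 (2017) 43--70.

\bibitem{GGW} Y.~Guo, Y.~Guo, H.~Wang. Central limit theorem for irregular discretization scheme of multilevel Monte Carlo method. arXiv:2502.14395, 2025.

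\bibitem{Heinrich} S.~Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{J. Complexity} 14 (1998) 151--175.

\bibitem{Heyde} C.~C.~Heyde. Some properties of metrics in a study on convergence to normality. \emph{Z. Wahrsch. Verw. Gebiete} 11 (1969) 181--192.

\bibitem{HK} H.~Hoel, S.~Krumscheid. Central limit theorems for multilevel Monte Carlo methods. \emph{J. Complexity} 54 (2019) 101407. arXiv:1803.00509.

\bibitem{Klass} M.~J.~Klass. Toward a universal law of the iterated logarithm, Part~I. \emph{Z. Wahrsch. Verw. Gebiete} 36 (1976) 165--178.

\bibitem{LHG} S.~Liu, Y.~Hu, H.~Gao. Central limit theorem of multilevel Monte Carlo Euler estimators for stochastic Volterra equations with fractional kernels. arXiv:2506.03421, 2025.

\bibitem{Shao} Q.-M.~Shao. An explicit Berry--Esseen bound for Student's $t$-statistic via Stein's method. In \emph{Stein's Method and Applications}, Singapore Univ. Press, 2005, 143--155.

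\bibitem{ZBG} Z.~Zheng, J.~Blanchet, P.~W.~Glynn. Rates of convergence and CLTs for subcanonical debiased MLMC. In \emph{Monte Carlo and Quasi-Monte Carlo Methods}, Springer Proc. Math. Stat. 241, 2018, 465--479.

\bibitem{ZG} Z.~Zheng, P.~W.~Glynn. A CLT for infinitely stratified estimators, with applications to debiased MLMC. \emph{ESAIM Proc. Surveys} 59 (2017) 104--114.

\end{thebibliography}

\end{document}
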